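# The Optimality of Stochastic Gradient Methods Beyond the Momentum Barrier for High-Dimensional Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stochastic quadratic problem whose Hessian eigenvalues decay as $i^{-a}$ and whose optimum has energy $O(i^{-b})$ along the $i$-th eigenvector. Zhang, Liu, Chen and Fang (2024) proved that SGD with momentum attains the min-max rate $T^{-1+1/b}$, up to polylogarithmic factors, when $a\le 2b$. They left the case $a>2b$ open. We show that $T$ stochastic gradients suffice for this rate for all $a,b>1$, with no logarithmic factor. Our noise assumption is weaker than theirs: the covariance is at most $(\sigma^2+\kappa\|w-w_*\|_H^2)H$. For $b<a+1$, which contains the whole open region, and $\kappa\ge3$, we determine the min-max error jointly in $T$, $\sigma$ and $\kappa$. It is of order $(\sigma^2/T)^{1-1/b}+(\kappa/T)^{b-1}$. The algorithm is a reweighted online Newton method that checks and erases blocks of its own steps. It makes one pass and sees only gradients. For $b<2$ it is optimal even though no algorithm can learn a well-conditioned preconditioner from the same number of gradients.

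## 1 Introduction

We study the problem
$$
\min_{w\in\mathbb R^d} f(w)=\mathbb E_\xi\Big[\tfrac12 w^\top H(\xi)w-\mathbf b(\xi)^\top w\Big], \tag{1.1}
$$
with Hessian $H$ and optimum $w_*$. An algorithm receives $T$ unbiased stochastic gradients at points of its choice. The gradient noise is anisotropic, in that its covariance is bounded by a multiple of $H$.

In high dimension, the attainable error depends on the decay exponents $a$ of the spectrum and $b$ of the target. At a constant noise level, no estimator beats $T^{-1+1/b}$. Zhang, Liu, Chen and Fang [1, Theorem 3] showed that, up to logarithms, SGD reaches this rate for $a\le b$ and the stochastic heavy ball method (SHB) reaches it for $b<a\le2b$. Their bound in the second range carries a factor $(\log T)^8$. For $a>2b$ they conjectured that more computation is necessary, and suggested multiple passes or principal component analysis.

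The threshold has a simple origin. An optimal method must resolve eigenvalues of size $T^{-a/b}$, whereas $T$ steps of a predetermined momentum schedule reach only eigenvalues of size $T^{-2}$. In linear regression one can get around this by preconditioning [2]. That setting is special, because each sample contains a covariate with second moment $H$. A general gradient oracle supplies no such vector, and its noise may carry no information about $H$.

We show that gradients alone are nevertheless enough. There are three findings.

(i) The min-max rate is attained in one pass for every pair of exponents, even when the noise grows with the distance to the optimum.

(ii) Optimal minimization can be strictly easier than learning the Hessian.

(iii) The boundary $a=2b$ is a true barrier for predetermined schedules. Crossing it needs only $O(Td)$ arithmetic if $b\ge2$, or if the noise is as in [1].

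### 1.1 Our Contributions

- We bound the number of gradient queries for an arbitrary Hessian. The spectrum enters only through a log-determinant and the ridge approximation error (Theorem 1).
- We extend the optimality theorem of [1] from $a\le 2b$ to all $a,b>1$, remove its logarithms, and weaken its noise assumption. For $b<a+1$ and $\kappa\ge3$, our upper and lower bounds match at every noise level, including $\sigma=0$ (Theorems 2 and 3).
- We prove that for $b<2$, any preconditioner learned from $T$ gradients leaves a condition number polynomial in $T$ in the worst case (Theorem 4).

## 2 Related Works

**SGD and momentum under power laws.** Optimal rates for averaged SGD go back to Dieuleveut and Bach [3], and dimension-free instance bounds to Zou et al. [4]. Li et al. [5] removed the logarithms for the last iterate in kernel regression when $a\le b$. Wang et al. [6] derived scaling laws for Polyak and Nesterov momentum with large batches. All these methods have predetermined coefficients. For exact gradients, Velikanov and Yarotsky [7], building on work of Nemirovskiy and Polyak, showed that predetermined schedules are limited to the exponent $2(b-1)/a$ and that conjugate gradients do better. Propositions 5 and 6 adapt those two facts to our setting and are included for comparison.

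**Hard problems in linear regression.** Pillaud-Vivien, Rudi and Bach [8] enlarge the optimal region of SGD by reusing samples. Cui et al. [9] describe the crossover between noisy and noiseless rates for ridge regression. The closest recent work is [2]. It gives a memory-constrained preconditioned momentum method for linear regression, under a fourth-moment condition on the covariates. With enough memory, that method attains the optimal rate for all $a,b>1$.

The exponent $1-1/b$ is therefore already known to be attainable in regression. Our result concerns arbitrary gradient oracles with a second-moment bound, a class that contains both regression (see the remark in Section 3) and the model of [1]. Theorem 4 shows that estimating the Hessian is not an option in this class. Our comparison with [2] rests on its announced setting and main claim, and we do not claim to improve its memory bound.

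**Tools.** Our update and its regret inequality are those of the online Newton step of Hazan, Agarwal and Kale [10]. Calandriello, Lazaric and Valko [11] give a dimension-free form. Cancelling a second-order regret term against the excess risk is the idea behind the fast rates of Koolen, Grünwald and van Erven [12], who assume bounded losses or gradients. We also use random-sign trace estimation [13], medians of means and majority selection [14, 15], and restarts. The hierarchy of checks is inspired by rewinding schemes in interactive coding [16] and by computation with noisy queries [17]. What we add is a way to run the Newton update at constant overhead when neither the iterates nor the noise are under control in the unknown norm $\|\cdot\|_H$.

## 3 Problem Setup and Preliminaries

**Notations.** The Hessian has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and $w^{(i)}$ is the coordinate of $w$ along the $i$-th eigenvector. We write $\|v\|_H^2=v^\top Hv$, so that $f(w)-f(w_*)=\frac12\|w-w_*\|_H^2$. For $\mu>0$ define
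$$
D(\mu)=\log\det(I+H/\mu),\qquad
K(\mu)=\min_u\big\{\|u-w_*\|_H^2+\mu\|u\|^2\big\}=\sum_i\frac{\mu\lambda_i}{\lambda_i+\mu}\big(w_*^{(i)}\big)^2 .
$$

**Assumption 1.** A query at $w$ returns $H(w-w_*)+\zeta$. Conditionally on the entire past, including the query point,
$$
\mathbb E\,\zeta=0,\qquad \mathbb E\,\zeta\zeta^\top\preceq\big(\sigma^2+\kappa\|w-w_*\|_H^2\big)H .
$$

**Remark.** The assumption of [1] implies the case $\kappa=0$. A positive $\kappa$ also covers random-design least squares. Indeed, let $y=\langle x,w_*\rangle+\epsilon$ with $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]\le\sigma^2$. If $\mathbb E\langle x,v\rangle^4\le\kappa\|v\|_H^4$ for all $v$, then Assumption 1 holds by Cauchy–Schwarz. Gaussian covariates have $\kappa=3$.

Fix $a,b>1$, $0<c_1\le c_2$ and $c_3>0$. As in [1], the eigenvalue decay and source conditions are
$$
c_1i^{-a}\le\lambda_i\le c_2i^{-a},\qquad \lambda_i\big(w_*^{(i)}\big)^2\le c_3i^{-b}\qquad(1\le i\le d). \tag{3.1}
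$$
Let $\mathcal F$ be the class of all triples $(H,w_*,\text{oracle})$, in any dimension, that satisfy (3.1) and Assumption 1. The min-max error is
$$
\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\mathcal F}\ \mathbb E\big[f(\hat w)-f(w_*)\big].
$$
Here algorithms make at most $T$ queries and know only $d$ and the parameters of the class. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend at most on $a,b,c_1,c_2,c_3$. They may depend on $\sigma$ or $\kappa$ only when we call that parameter *fixed*. They never depend on $d$.

### 3.1 Algorithm

Each subroutine works with a center $x$ and a radius $r$. Let $G(w)$ be the average of $\lceil1+\kappa+\sigma^2/r^2\rceil$ fresh oracle answers at $w$. Conditionally on the past,
$$
\mathbb E\,G(w)=H(w-w_*),\qquad \operatorname{Cov}G(w)\preceq\big(r^2+\|w-w_*\|_H^2\big)H. \tag{3.2}
$$
Let $q(\delta)$ be the least odd integer that is at least $2\log_2(1/\delta)$. Throughout, $p=10^{-8}$. We have not optimized constants.

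**The probe.** The routine $\mathrm{Probe}(v_1,\dots,v_m;\delta)$ estimates $1+\sum_i\|v_i\|_H^2/r^2$. To form one sample, it draws fresh uniform signs $\epsilon_i$, sets $z=\sum_i\epsilon_iv_i$, and computes
$$
Y=\tfrac12\big\langle G(x+z)-G(x-z),\,z\big\rangle .
$$
It then takes $q(\delta)$ means of 128 samples each. With $\hat S$ the positive part of their median, it returns $1+\hat S/r^2$. The number of queries does not depend on $m$.

> **Algorithm 1: Online Newton steps with audits.**
> Input: $x$, $r$, $\mu$, and $n=2^L$ with $L\ge1$.
>
> Set $w=0$, $A=n\mu r^{-2}I$ and $\mathcal S=\emptyset$. In round $t=1,\dots,n$:
>
> 1. *Weigh.* Set $w_t=w$ and $\alpha_t=1/\mathrm{Probe}(w_t-x;\,p)$.
> 2. *Update.* Set $h_t=\alpha_tG(w_t)/(10r^2)$. Then set $A\leftarrow A+h_th_t^\top$, followed by $w\leftarrow w-A^{-1}h_t$. Add $t$ to $\mathcal S$.
> 3. *Audit.* For each $\ell\ge1$ such that $2^\ell$ divides $t$, in increasing order, consider the level-$\ell$ block $\mathcal I=\{t-2^\ell+1,\dots,t\}$. If
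> $$\mathrm{Probe}\Big(\big(\sqrt{\alpha_s}\,(w_s-x)\big)_{s\in \mathcal I\cap\mathcal S};\ p\,64^{-\ell}\Big)>2\cdot8^\ell,$$
> *erase* $\mathcal I$: restore $(w,A,\mathcal S)$ to their values at the start of the first round of $\mathcal I$. Erased rounds are not repeated.
>
> Output $w_\tau$, with $\tau$ uniform on $\{1,\dots,n\}$.

The weight $\alpha_t\le1$ discounts gradients taken far from the center, where the noise may be large. It is wrong with a small constant probability, and one weight that is much too large can ruin $A$. Making every weight reliable by repetition would cost a factor $\log n$. The audits avoid this cost by testing a whole block with one probe.

> **Algorithm 2: Halving the radius.**
> Input: $r_0$, $J$, and $(\mu_j,n_j)_{0\le j<J}$.
>
> Set $x_0=0$. For $j=0,\dots,J-1$, use the center $x_j$, the radius $r_j=2^{-j}r_0$, and the values $\delta_j=256^{-(J-j)}$ and $q=q(\delta_j)$:
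>
> 1. Run Algorithm 1 with $(\mu_j,n_j)$ a total of $q$ times, obtaining $y_1,\dots,y_q$.
> 2. For each $i<i'$, declare $i$ and $i'$ *close* if $\mathrm{Probe}(12(y_i-y_{i'});\,\delta_j/q^2)\le10$. Each index is close to itself. Let $y=y_i$ for the first $i$ that is close to more than $q/2$ indices, or $y=y_1$ if there is none.
> 3. Set $x_{j+1}=y$ if $\mathrm{Probe}(y-x_j;\,\delta_je^{-2n_j})\le7$. Otherwise set $x_{j+1}=x_j$.
>
> Output $x_J$.

## 4 Main Results

Section 4.1 gives the guarantee for an arbitrary Hessian, and Section 4.2 gives the lower bound. Section 4.3 combines them and compares the result with other methods.

### 4.1 Upper Bound

**Theorem 1.** *Suppose Assumption 1 holds. Let $r_0>0$ satisfy $r_0\ge\|w_*\|_H$. For each $j<J$, let $K(\mu_j)\le p\,r_j^2$, and let $n_j\ge\max\{2,D(\mu_j)/p\}$ be a power of two. Then Algorithm 2 satisfies*
$$
\mathbb E f(x_J)-f(w_*)\le 2\cdot4^{-J}r_0^2 .
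$$
*For an absolute constant $C$, the number of queries is at most*
$$
C\sum_{j=0}^{J-1}\Big(1+\kappa+\frac{\sigma^2}{r_j^2}\Big)\Big((J-j)\,n_j+(J-j)^3\Big). \tag{4.1}
$$

For example, use the same $\mu$ for all $j$. Let $\varepsilon>0$ satisfy $K(\mu)/p\le\varepsilon\le r_0^2/4$, and take the least $J$ with $r_J^2\le\varepsilon$. The error is then at most $2\varepsilon$ after
$$
O\Big(\big(1+D(\mu)\big)\Big(\frac{\sigma^2}{\varepsilon}+(1+\kappa)\log^4\frac{r_0^2}{\varepsilon}\Big)\Big)
$$
queries. No power of the condition number $\lambda_1/\mu$ appears. Momentum methods pay its square root, which is the source of the restriction $a\le2b$.

### 4.2 Information-theoretic Lower Bound

**Theorem 2.** *If $T\ge\sigma^2$, then $\mathcal R_T\gtrsim(\sigma^2/T)^{1-1/b}$. If $T\ge\kappa\ge3$, then $\mathcal R_T\gtrsim(\kappa/T)^{b-1}$ for every $\sigma\ge0$. Both bounds hold on problems of the form (1.1), even for algorithms that know $H$ and observe the pairs $(H(\xi_t),\mathbf b(\xi_t))$.*

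The first bound is classical and appears in [1]. We prove both by the standard van Trees argument.

### 4.3 Optimality Analysis

#### 4.3.1 Optimality under polynomial decay and the source condition

The following is our main result.

**Theorem 3.**

*(i) Let $1<b<a+1$, $\sigma,\kappa\ge0$ and $T\ge\max\{\sigma^2,1+\kappa\}$. Put $k=\min\{(T/\sigma^2)^{1/b},\,T/(1+\kappa)\}$. With parameters that depend only on $T$ and the class, Algorithm 2 makes at most $T$ queries and satisfies*
$$
\sup_{\mathcal F}\ \mathbb E f(x_J)-f(w_*)\ \lesssim\ \Big(\frac{\sigma^2}{T}\Big)^{1-1/b}+\Big(\frac{1+\kappa}{T}\Big)^{b-1}.
$$
*It stores $O(kd)$ numbers and performs $O((T+k^2)d)$ arithmetic operations. If $\kappa\ge3$, the right-hand side is the exact order of $\mathcal R_T$.*

*(ii) For all $a,b>1$, and fixed $\sigma>0$ and $\kappa\ge0$, we have $\mathcal R_T\asymp T^{-1+1/b}$.*

Part (i) covers every pair with $a\ge b$, and hence both the SHB region and the open region of [1]. The remaining pairs in part (ii) have $b\ge a+1$, where tail-averaged SGD suffices. For fixed $\sigma>0$ and $b\ge2$ we have $k^2\lesssim T$, so Algorithm 2 needs the same order of arithmetic as one pass of SGD.

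#### 4.3.2 Comparison with preconditioning and momentum

One might try to prove Theorem 3 by first estimating $H+\mu I$ at the critical scale $\mu\asymp T^{-a/b}$. For $b<2$ this is impossible. For positive definite $P$ and $Q$, let $\operatorname{cond}(Q,P)$ be the condition number of $P^{-1/2}QP^{-1/2}$.

**Theorem 4.** *Let $1<b<2$ and fix $\kappa>0$. Put $k=\lceil T^{1/b}\rceil$ and $\mu=k^{-a}$. For every algorithm that makes $T$ queries and outputs a positive definite matrix $P$, there is an instance in $\mathcal F$ on which, with probability at least $1/2$,*
$$
\operatorname{cond}(H+\mu I,\,P)\ \gtrsim\ T^{\frac{a(2-b)}{2b(a+1)}} .
$$

Retuning SHB does not work either. Call a method *predetermined* if every query point and the output are linear combinations of earlier oracle answers, with scalar coefficients that depend only on $T$, $d$, $\lambda_1$ and the class. This includes SGD, SHB and Nesterov's method, with any such schedule, batching or averaging.

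**Proposition 5.** *If $c_1<c_2$, every predetermined method has worst-case error $\gtrsim T^{-2(b-1)/a}$ on $\mathcal F$.*

For $a>2b$, Theorem 3 thus beats every predetermined method by a power of $T$. For the pair $(a,b)=(4,1.5)$ simulated in [1], the barrier is $T^{-1/4}$ and Algorithm 2 attains $T^{-1/3}$.

Finally, in the noise model of [1], extra memory and extra arithmetic can both be avoided.

**Proposition 6.** *Let $\kappa=0$ and $1<b<a+1$, and fix $\sigma>0$. There is an algorithm with error $O(T^{-1+1/b})$ on $\mathcal F$ that makes at most $T$ queries, stores $O(d)$ real numbers, and performs $O(Td)$ operations.*

So the conjecture of [1] fails if cost is counted in exact arithmetic operations. The proof queries extremely distant points, which is useful only because $\kappa=0$. Theorem 3 does not rely on this device.

## 5 Proof of Main Theorems

We prove Theorems 1 and 2 here. The lemmas are proved in Appendix A, and the results of Section 4.3 in Appendices B and C.

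### 5.1 Proof of Theorem 1

Every statement about a subroutine holds conditionally on the history before it is called. Put $\bar r=\max\{r,\|x-w_*\|_H\}$.

**Lemma 1 (probes).** *Let $S=\sum_i\|v_i\|_H^2$. With probability at least $1-\delta$, the probe satisfies $|\hat S-S|\le(S+\bar r^2)/2$.*

We call such a probe *accurate*. If $\bar r=r$, an accurate probe returns a value within a factor 2 of $1+S/r^2$.

In Algorithm 1, define
$$
R_t=1+\|w_t-x\|_H^2/r^2,\qquad M_t=\alpha_tR_t .
$$
Thus $M_t$ is the ratio of the weight used to the ideal weight $1/R_t$. Let $\mathcal S^*$ be the final value of $\mathcal S$ if the level-$L$ audit is accurate, and let $\mathcal S^*=\emptyset$ otherwise. Let $\mathcal H_t$ be the history through step 2 of round $t$. The next lemma says that few rounds are erased and that overweighted rounds rarely survive.

**Lemma 2 (audits).** *If $\|x-w_*\|_H\le r$, then for every $t$,*
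$$
\mathbb P(t\notin\mathcal S^*)\le3p,\qquad \mathbb P(t\in\mathcal S^*\mid\mathcal H_t)\le\min\{1,(32/M_t)^2\}.
$$

The factor $M_t^{-2}$ offsets the expected damage from an overweighted round, which is of order $M_t^2$. This leads to the central estimate.

**Lemma 3 (one run).** *Suppose $K(\mu)\le pr^2$ and $n\ge D(\mu)/p$. Then $\|w_\tau-w_*\|_H\le2e^nr$ always. If also $\|x-w_*\|_H\le r$, then*
$$
\mathbb P\big(\|w_\tau-w_*\|_H>r/12\big)\le1/8 .
$$

**Lemma 4 (one halving).** *Under the hypotheses of Theorem 1, let $Z_j=\|x_j-w_*\|_H^2$. Conditionally on the history before iteration $j$,*
$$
\mathbb E Z_{j+1}\le29\max\{Z_j,r_j^2\}.
$$
*If $Z_j\le r_j^2$, then also*
$$
\mathbb E\big[Z_{j+1}\mathbf 1\{Z_{j+1}>r_{j+1}^2\}\big]\le54\,\delta_jr_j^2 .
$$

*Proof of Theorem 1.* Let $F_j=\mathbb E[Z_j\mathbf 1\{Z_j>r_j^2\}]$, so that $F_0=0$. Splitting according to whether $Z_j>r_j^2$, Lemma 4 gives $F_{j+1}\le29F_j+54\delta_jr_j^2$. Since $\delta_jr_j^2=64^{-(J-j)}r_J^2$,
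$$
F_J\le54\,r_J^2\sum_{i\ge1}29^{i-1}64^{-i}=\tfrac{54}{35}\,r_J^2 .
$$
Hence $\mathbb EZ_J\le r_J^2+F_J\le3r_J^2$, which proves the error bound.

A probe makes $O(\log(1/\delta))$ calls to $G$. Algorithm 1 therefore makes $\sum_{\ell=0}^Ln2^{-\ell}O(1+\ell)=O(n)$ calls. In iteration $j$ of Algorithm 2 we have $q=O(J-j)$. Its three steps make $O(qn_j)$, $O(q^3)$ and $O(n_j+q)$ calls respectively. Multiplying by the batch size gives (4.1). ∎

### 5.2 Proof of Theorem 2

Take dimension $m$, $H=\operatorname{diag}(c_1i^{-a})$ and $\rho^2=c_3m^{-b}$. Draw the coordinates of $\theta=H^{1/2}w_*$ independently from the density $\rho^{-1}\cos^2(\pi s/(2\rho))$ on $[-\rho,\rho]$. Then (3.1) holds. The gradient $\psi$ of the log prior density satisfies $\mathbb E\psi\psi^\top=\pi^2\rho^{-2}I$. With $\hat\theta=H^{1/2}\hat w$, the error is $\frac12\|\hat\theta-\theta\|^2$.

*First bound.* We may assume $\sigma>0$. Let $H(\xi)=H$ and $\mathbf b(\xi)\sim\mathcal N(Hw_*,\sigma^2H)$. The data amount to $T$ draws from $\mathcal N(\theta,\sigma^2I)$. The van Trees inequality [18] bounds the Bayes risk of each coordinate from below by the reciprocal of the sum of the data and prior Fisher informations. Therefore
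$$
\mathbb E\|\hat\theta-\theta\|^2\ge \frac{m}{T/\sigma^2+\pi^2/\rho^2}.
$$
Choose $m=\lceil(T/\sigma^2)^{1/b}\rceil$.

*Second bound.* Let $x\sim\mathcal N(0,H)$, and let $\chi$ be an independent Bernoulli variable with mean $3/\kappa$. Put $H(\xi)=\frac\kappa3\chi\,xx^\top$ and $\mathbf b(\xi)=H(\xi)w_*$. The second moment of the stochastic gradient is at most $\kappa\|w-w_*\|_H^2H$, so Assumption 1 holds.

Condition on all $(\chi_t,x_t)$ and on the algorithm's randomness. Then $\hat\theta$ depends on $\theta$ only through its projection onto a subspace of dimension at most $\sum_t\chi_t$. Let $v$ be a unit vector orthogonal to this subspace. We may assume that the risk is finite. Integration by parts along lines parallel to $v$ gives
$$
\mathbb E\big[\langle\hat\theta-\theta,v\rangle\langle\psi,v\rangle\big]=1 .
$$
By Cauchy–Schwarz, $\mathbb E\langle\hat\theta-\theta,v\rangle^2\ge\rho^2/\pi^2$. Summing over an orthonormal basis of such $v$ and removing the conditioning yields
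$$
\mathbb E\|\hat\theta-\theta\|^2\ge(m-3T/\kappa)\,\rho^2/\pi^2 .
$$
Choose $m=\lceil6T/\kappa\rceil$. ∎

## 6 Conclusion

One pass of stochastic gradients attains the min-max rate for power-law quadratic problems at all exponents. It does so without logarithmic loss and without access to covariates.

Several questions remain. We do not characterize the small-noise rate when $b\ge a+1$ or $\kappa<3$. Like the method of [1], our algorithm is tuned using the exponents. We do not know the least memory needed when $\kappa>0$. The constants in our proof are far too large for practical use, and we report no experiments.

## Appendix A. Deferred Proof of Theorem 1

We use the following *majority bound* twice. Suppose each of $q=q(\delta)$ successive trials fails with conditional probability at most $1/8$. By a union bound over subsets, more than half of them fail with probability at most $2^q8^{-q/2}\le\delta$.

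### A.1 Proof of Lemma 1

Given $z$, the sample $Y$ has mean $\|z\|_H^2$. The noises in its two calls to $G$ are martingale differences, so (3.2) gives
$$
\operatorname{Var}(Y\mid z)\le\tfrac14\big(2r^2+2\|x-w_*\|_H^2+2\|z\|_H^2\big)\|z\|_H^2\le\bar r^2\|z\|_H^2+\tfrac12\|z\|_H^4 .
$$
Moreover, $\mathbb E\|z\|_H^2=S$ and $\operatorname{Var}\|z\|_H^2=2\sum_{i\ne i'}(v_i^\top Hv_{i'})^2\le2S^2$. Thus, given all earlier samples, $Y$ has mean $S$ and variance at most
$$
\bar r^2S+\tfrac32S^2+2S^2\le4(S+\bar r^2)^2 .
$$
By Chebyshev's inequality, a mean of 128 samples misses $S$ by more than $(S+\bar r^2)/2$ with conditional probability at most $1/8$. The majority bound handles the median. Taking the positive part does not increase the distance to $S\ge0$. ∎

### A.2 Proof of Lemma 2

Regard the probe in step 1 as the probe of the level-0 block $\{t\}$. The probe of a level-$\ell$ block is then inaccurate with conditional probability at most $p\,64^{-\ell}$, for every $\ell\ge0$. For a block $\mathcal I$ and the current set $\mathcal S$, put
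$$
W_{\mathcal I}=1+\sum_{s\in\mathcal I\cap\mathcal S}\alpha_s\|w_s-x\|_H^2/r^2 .
$$
If the probe of a level-$\ell$ block is accurate, then just after that block has been processed,
$$
W_{\mathcal I}\le4\cdot8^\ell. \tag{A.1}
$$
For $\ell=0$, this holds because $W_{\mathcal I}\le1+M_t\le3$. For $\ell\ge1$, either the block was erased and $W_{\mathcal I}=1$, or $W_{\mathcal I}/2\le2\cdot8^\ell$.

*First claim.* Let $\mathcal I$ have level $\ell\ge1$. Suppose that its probe and the probes of its two halves are accurate. Processing the second half does not affect the first. By (A.1), $W_{\mathcal I}\le8^\ell$ when $\mathcal I$ is audited. The audit returns at most $2\cdot8^\ell$, so it does not erase $\mathcal I$.

The audit of $\mathcal I$ therefore erases it with probability at most $(2\cdot64+1)p\,64^{-\ell}$. Summing over the blocks that contain $t$,
$$
\mathbb P(t\notin\mathcal S^*)\le\tfrac{129}{63}\,p+p\,64^{-L}\le3p .
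$$

*Second claim.* Since $\alpha_t\le1$, we have $W_{\mathcal I}\ge M_t$ whenever $t\in\mathcal I\cap\mathcal S$. Suppose $M_t>4\cdot8^\ell$ for some $1\le\ell\le L$. By (A.1), round $t$ survives only if the level-$\ell$ audit of its block is inaccurate. This audit takes place after $\mathcal H_t$. There are three cases.

- If $M_t>4\cdot8^L$, then $t\notin\mathcal S^*$ by the definition of $\mathcal S^*$.
- If $4\cdot8^\ell<M_t\le32\cdot8^\ell$ with $1\le\ell<L$, the conditional probability is at most $64^{-\ell}\le(32/M_t)^2$.
- If $M_t\le32$, there is nothing to prove. ∎

### A.3 Proof of Lemma 3

Dividing all points and gradients by $r$, we may assume $r=1$. An erasure removes a final segment of $\mathcal S$. At all times, therefore, $(w,A)$ is the result of performing only the updates indexed by $\mathcal S$, in order. For $t\in\mathcal S$, the point $w_t$ is the iterate just before update $t$ in that sequence.

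**The deterministic bound.** Consider an update with $A_+=A+hh^\top\succeq n\mu I$. Its step satisfies
$$
\|A_+^{-1}h\|^2\le \frac{h^\top A_+^{-1}h}{n\mu}\le\frac1{n\mu}.
$$
Since $1+\lambda_1/\mu\le e^{D(\mu)}\le e^n$, we get $\|w_t\|_H^2\le n\lambda_1/\mu\le e^{2n}$. Also $\|w_*\|_H^2\le(1+\lambda_1/\mu)K(\mu)\le e^n$. This proves the first claim, and shows that the expectations below are finite. From now on, assume $\|x-w_*\|_H\le1$.

**Step 1: a pathwise inequality.** Let $u$ attain $K(\mu)$, and put
$$
X_t=\langle h_t,w_t-u\rangle,\qquad \phi_t=2X_t-X_t^2\le1 .
$$
For the update $w_+=w_t-A_+^{-1}h_t$, expanding the square gives
$$
\|w_+-u\|_{A_+}^2=\|w_t-u\|_A^2-\phi_t+h_t^\top A_+^{-1}h_t .
$$
The last term equals $1-\det A/\det A_+$, which is at most $\log(\det A_+/\det A)$. Telescoping over the surviving updates,
$$
\sum_{t\in\mathcal S^*}\phi_t\le n\mu\|u\|^2+\log\det\Big(I+\frac1{n\mu}\sum_{t\in\mathcal S^*}h_th_t^\top\Big). \tag{A.2}
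$$
This also holds when $\mathcal S^*=\emptyset$.

**Step 2: the moments of one round.** Let $E_t=\|w_t-w_*\|_H^2$ and $U_t=\|w_t-u\|_H^2$. The triangle inequality gives
$$
E_t\le2R_t,\qquad U_t\le6R_t,\qquad R_t\le3+2E_t .
$$
Let $\mathbb E_t$ denote expectation given the history through step 1 of round $t$. This history determines $w_t$, $\alpha_t$ and $M_t$. By (3.2) and the inequality $Hvv^\top H\preceq\|v\|_H^2H$,
$$
\mathbb E_t\,G(w_t)G(w_t)^\top\preceq(1+2E_t)H\preceq5R_tH .
$$
Consequently,
$$
\mathbb E_t\,h_th_t^\top\preceq\tfrac1{20}\alpha_tM_tH,\qquad
\mathbb E_tX_t^2\le\tfrac1{20}\alpha_tM_tU_t\le\tfrac3{10}M_t^2. \tag{A.3}
$$
By polarization,
$$
2\,\mathbb E_tX_t=\tfrac1{10}\alpha_t\big(E_t+U_t-\|u-w_*\|_H^2\big).
$$
If $M_t\le2$, the term in $U_t$ absorbs $\mathbb E_tX_t^2$. Since $\alpha_t\le1$ and $\|u-w_*\|_H^2\le p$, we obtain
$$
\alpha_tE_t\le p+10\,\mathbb E_t\phi_t\qquad\text{on }\{M_t\le2\}. \tag{A.4}
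$$

**Step 3: the surviving rounds.** Condition first on $\mathcal H_t$ and use Lemma 2, and then use (A.3). This gives
$$
\mathbb E\big[h_th_t^\top\mathbf 1\{t\in\mathcal S^*\}\big]\preceq\tfrac1{20}\,\mathbb E\big[M_t\min\{1,(32/M_t)^2\}\big]H\preceq2H .
$$
By (A.2) and the concavity and monotonicity of $\log\det$,
$$
\mathbb E\sum_{t\in\mathcal S^*}\phi_t\le pn+\log\det(I+2H/\mu)\le pn+2D(\mu)\le3pn. \tag{A.5}
$$

**Step 4: removing the selection.** Whether round $t$ survives depends on $h_t$, so (A.4) cannot be summed over $\mathcal S^*$ directly. We use instead the pathwise inequality
$$
\phi_t\mathbf 1\{M_t\le2\}\le\phi_t\mathbf 1\{t\in\mathcal S^*\}+\mathbf 1\{t\notin\mathcal S^*\}+(1+2X_t^2)\,\mathbf 1\{t\in\mathcal S^*,\,M_t>2\}.
$$
It follows from $\phi_t\le1$ and $\phi_t+1+2X_t^2=(1+X_t)^2\ge0$.

The second term on the right has mean at most $3p$, by Lemma 2. The event $M_t>2$ requires an inaccurate probe, so it has probability at most $p$. By Lemma 2 and (A.3), the third term has mean at most
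$$
\mathbb E\Big[\mathbf 1\{M_t>2\}\big(1+\tfrac35M_t^2\big)\min\{1,(32/M_t)^2\}\Big]\le616\,p .
$$
Combining these bounds with (A.4) and (A.5),
$$
\frac1n\sum_{t=1}^n\mathbb E\big[\alpha_tE_t\mathbf 1\{M_t\le2\}\big]\le p+10(3+3+616)p=6221\,p .
$$

Finally, suppose that the weighing probe of round $t$ is accurate and that $E_t>1/144$. Then $M_t\le2$ and
$$
\alpha_tE_t\ge\frac{E_t}{2R_t}\ge\frac{E_t}{6+4E_t}\ge\frac1{868}.
$$
Markov's inequality gives $\mathbb P(E_\tau>1/144)\le p+868\cdot6221\,p<1/8$. ∎

### A.4 Proof of Lemma 4

Drop the index $j$ from $x_j,r_j,n_j,\delta_j$. By Lemma 3, $Z_{j+1}\le4e^{2n}\bar r^2$ always. The event that the probe in step 3 is inaccurate therefore contributes at most $4\delta\bar r^2$ to $\mathbb EZ_{j+1}$.

Suppose this probe is accurate. If $y$ is accepted, then $S=\|y-x\|_H^2$ satisfies $S-(S+\bar r^2)/2\le6r^2$, and so $S\le13\bar r^2$. Whether or not $y$ is accepted, $Z_{j+1}\le25\bar r^2$. This proves the first claim.

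Now let $\bar r=r$. We use Lemma 3, the majority bound and Lemma 1. With probability at least $1-2\delta$, all probes in step 2 are accurate and more than half of the indices are *good*, meaning that $\|y_i-w_*\|_H\le r/12$. Assume this event.

For two good indices, the quantity being probed is at most $5$, so they are declared close. Hence some index is close to a majority. The selected index is close to a majority, and therefore to a good index $i$. This gives $1+144\|y-y_i\|_H^2/r^2\le20$, and so
$$
\|y-w_*\|_H\le(\sqrt{19}+1)\,r/12\le r/2 .
$$
It follows that $1+\|y-x\|_H^2/r^2\le13/4$. An accurate probe in step 3 thus accepts $y$, and then $Z_{j+1}\le r_{j+1}^2$. The expectation in the second claim is at most $2\delta\cdot25r^2+4\delta r^2=54\delta r^2$. ∎

## Appendix B. Proof of Theorem 3

**Part (i).** By (3.1),
$$
D(\mu)\le\int_0^\infty\log\big(1+c_2s^{-a}/\mu\big)\,ds,\qquad
K(\mu)\le c_3\sum_{i\ge1}\min\{1,\mu i^a/c_1\}\,i^{-b}.
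$$
Split the sum at $i=\mu^{-1/a}$ and use $1<b<a+1$. We find a constant $C_1\ge1$ such that, for all $\mu\in(0,1]$,
$$
D(\mu)\le C_1\mu^{-1/a},\qquad K(\mu)\le C_1\mu^{(b-1)/a},\qquad \|w_*\|_H^2\le C_1. \tag{B.1}
$$
Set
$$
r_0^2=C_1/p,\qquad k_j=4^{j/(b-1)},\qquad \mu_j=k_j^{-a},
$$
and let $n_j$ be the least power of two that is at least $C_1k_j/p$. The hypotheses of Theorem 1 hold, so the error is $O(k_J^{1-b})$.

We have $r_j^{-2}\asymp k_j^{b-1}$, and $k_j$ grows geometrically. Hence (4.1) is at most
$$
C_2\big((1+\kappa)k_J+\sigma^2k_J^b\big)
$$
for a constant $C_2\ge1$. Let $J$ be the largest positive integer for which this is at most $T$. If there is none, take $J=0$, which uses no queries. In both cases $k_J\le k$ and $k_{J+1}\gtrsim k$, so $k_J\asymp k$. The error is $O(k^{1-b})$, as claimed. Theorem 2 gives the matching lower bound when $\kappa\ge3$.

For the computational cost, use the Sherman–Morrison formula to store $A^{-1}$ as a multiple of $I$ minus $|\mathcal S|$ rank-one terms. An update costs $O(nd)$. An erasure deletes the last terms of the list and restores a stored point $w_s$. The signed sums in all audits of one run cost $O(nd\log^2n)$. Apart from $O(d)$ operations per query, the total is thus $O\big(d\sum_j(J-j)n_j^2\big)=O(k^2d)$. The memory is $O((\max_jn_j+J)d)=O(kd)$.

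**Part (ii).** We may assume that $T$ is large. The lower bound is Theorem 2. For $b<a+1$, the upper bound follows from part (i). For $b\ge a+1$ we give the standard analysis of tail-averaged SGD (compare [4]) under Assumption 1.

Let $N=\lfloor T/2\rfloor$. Run SGD from $w_0=0$ with step $\eta=cT^{a/b-1}$, where the constant $c$ is small enough that $\eta(1+2\kappa)\operatorname{tr}H\le1$ throughout $\mathcal F$. Output $\bar w=N^{-1}\sum_{t=N+1}^{2N}w_t$. The error $e_t=w_t-w_*$ satisfies
$$
e_t=(I-\eta H)^te_0-\eta\sum_{s<t}(I-\eta H)^{t-1-s}\zeta_s .
$$
The $\zeta_s$ are martingale differences, so
$$
\mathbb E\|e_t\|_H^2\le\|w_*\|_H^2+\eta\operatorname{tr}H\,\Big(\sigma^2+\kappa\max_{s<t}\mathbb E\|e_s\|_H^2\Big).
$$
By induction, $\mathbb E\|e_t\|_H^2\le2(\|w_*\|_H^2+\sigma^2)$. Hence $\mathbb E\zeta_s\zeta_s^\top\preceq O(1)H$. In $\bar w-w_*$, the coefficient of $\zeta_s^{(i)}$ has absolute value at most $\min\{\eta,1/(N\lambda_i)\}$. Therefore
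$$
\mathbb E\|\bar w-w_*\|_H^2\lesssim\sum_ii^{-b}e^{-2\eta N\lambda_i}+\frac1N\sum_i\min\{1,\eta N\lambda_i\}^2 .
$$
Since $\eta N\lambda_i\asymp(T^{1/b}/i)^a$, both terms are $O(T^{-1+1/b})$. ∎

## Appendix C. Proofs for Section 4.3.2

### C.1 Proof of Theorem 4

We may assume that $T$ is large. Let $d=2k$, $\lambda_i=c_1i^{-a}$ and $w_*=0$. For a large constant $C$, put
$$
m=\big\lceil C(Tk^{2a})^{1/(2a+2)}\big\rceil .
$$
Then $k/m\asymp k^{(2-b)/(2a+2)}$, so $2m\le k$. Let $V\cong\mathbb R^m\times\mathbb R^m$ be spanned by the coordinates in $(m,2m]\cup(k,k+m]$, and let $\Pi$ be the orthogonal projection onto $V$.

**The instances.** By a volume argument, the operator-norm unit ball of $m\times m$ matrices contains a $1/2$-separated set $\mathcal X$ of size at least $2^{m^2}$. For $X\in\mathcal X$, let $V_X=\{(y,Xy):y\in\mathbb R^m\}$. Choose a symmetric matrix $H_X$ with the following eigenvalues:

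- $\lambda_{m+1},\dots,\lambda_{2m}$ on $V_X$;
- $\lambda_{k+1},\dots,\lambda_{k+m}$ on the orthogonal complement of $V_X$ in $V$;
- $\lambda_i$ on each remaining coordinate $i$.

At a query $w$, let the noise be $\mathcal N(0,\kappa\lambda_{2k}^2\|\Pi w\|^2\Pi)$. Since $H_X\succeq\lambda_{2k}I$, all these instances belong to $\mathcal F$.

**Separation.** Let $X\ne X'$, and choose unit vectors $y,z$ with $z^\top(X-X')y\ge1/2$. The vector $(-X'^\top z,z)$ is orthogonal to $V_{X'}$. Its inner product with $(y,Xy)\in V_X$ is at least $1/2$, and both vectors have norm at most $\sqrt2$. Its normalization $v$ therefore satisfies
$$
v^\top(H_X+\mu I)v\ge\lambda_{2m}/16,\qquad v^\top(H_{X'}+\mu I)v\le(1+c_1)k^{-a}.
$$
Let $\Gamma\asymp(k/m)^a$ be the ratio of these two bounds. Exchanging $X$ and $X'$ shows that $\operatorname{cond}(H_X+\mu I,H_{X'}+\mu I)\ge\Gamma^2$. Since $\operatorname{cond}(Q,Q')\le\operatorname{cond}(Q,P)\operatorname{cond}(Q',P)$, at most one $X$ has $\operatorname{cond}(H_X+\mu I,P)<\Gamma$. An output with this property thus identifies $X$.

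**Information.** The mean answers under $X$ and $X'$ differ by a vector in $V$ of norm at most $\lambda_m\|\Pi w\|$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $\Delta=T(2k/m)^{2a}/(2\kappa)$. By Fano's inequality, any rule for identifying $X$ fails, for some $X$, with probability at least
$$
1-\frac{\Delta+\log2}{m^2\log2}.
$$
This is at least $1/2$ when $C$ is large. Finally, $\Gamma\asymp T^{a(2-b)/(2b(a+1))}$. ∎

### C.2 Proof of Proposition 5

By induction on the queries, $\mathbb E\hat w-w_*=-P(H)w_*$ for a polynomial $P$ of degree at most $T$ with $P(0)=1$. The polynomial is determined by the coefficients of the method.

Take $\lambda_1=c_2$ and $\lambda_i=si^{-a}$ for $i\ge2$, with $s$ uniform on $[c_1,c_2]$. Take equality in the source condition. By Jensen's inequality, the average over $s$ of $\mathbb E\|\hat w-w_*\|_H^2$ is at least $\int P(\lambda)^2\nu(\lambda)\,d\lambda$, where
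$$
\nu(\lambda)=\frac{c_3}{c_2-c_1}\sum_{i=2}^di^{a-b}\,\mathbf 1\{c_1\le\lambda i^a\le c_2\}.
$$
Put $\gamma=(b-1)/a$, and let $\Lambda>0$ be a small constant. For $c_2d^{-a}\le\lambda\le\Lambda$, the sum has $\asymp\lambda^{-1/a}$ terms, each of order $\lambda^{b/a-1}$. So $\nu(\lambda)\gtrsim\lambda^{\gamma-1}$ on this interval.

Polynomials of degree at most $T$ form a finite-dimensional space. For large $d$, the interval $[c_2d^{-a},\Lambda]$ therefore carries at least half of $\int_0^\Lambda P^2\lambda^{\gamma-1}d\lambda$, uniformly in $P$. The claim now follows, after rescaling, from the Müntz distance formula [19, Section 4.2]:
$$
\min_{\deg P\le T,\ P(0)=1}\int_0^1P(\lambda)^2\lambda^{\gamma-1}d\lambda=\frac1\gamma\prod_{j=1}^T\Big(\frac j{j+\gamma}\Big)^2\asymp T^{-2\gamma}. \qquad∎
$$

### C.3 Proof of Proposition 6

We may assume that $T$ is large. Let $\mu=T^{-a/b}$, $Q=H+\mu I$, $\Lambda=c_2+\mu$ and $\epsilon=\mu/T$. Let $\bar{\mathbf b}$ be minus the average of $\lceil T/2\rceil$ answers at $0$. The bias–variance decomposition and (B.1) give
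$$
\mathbb E\|Q^{-1}\bar{\mathbf b}-w_*\|_H^2\le K(\mu)+2\sigma^2D(\mu)/T\lesssim T^{-1+1/b}.
$$
If $\bar{\mathbf b}=0$, output $0$. Otherwise it remains to solve $Qy=c$, where $c=\bar{\mathbf b}/\|\bar{\mathbf b}\|$.

**Exact conjugate gradients.** Starting from $(y,s,v)=(0,c,c)$, the iteration is
$$
\alpha=\frac{\|s\|^2}{\langle v,Qv\rangle},\qquad y_+=y+\alpha v,\qquad s_+=s-\alpha Qv,\qquad v_+=s_++\frac{\|s_+\|^2}{\|s\|^2}\,v .
$$
Only $O(T^{1/b})$ eigenvalues of $Q$ exceed $2\mu$. Take the polynomial that equals $1$ at zero and has exactly these eigenvalues as roots, and multiply it by $(1-\lambda/(2\mu))^l$. The product is at most $2^{-l}$ in absolute value on the spectrum of $Q$. Conjugate gradients minimize the $Q$-norm error over Krylov spaces. So the first time $t_*$ with $\|s_{t_*}\|\le\epsilon$ is at most a known number $m=O(T^{1/b})$, and $m\le T/2$.

**Stability.** For $t<t_*$, the standard identities for conjugate gradients give
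$$
\epsilon\le\|s_t\|\le\sqrt{\Lambda/\mu},\qquad v_t=\|s_t\|^2\sum_{i\le t}\frac{s_i}{\|s_i\|^2},\qquad \|v_t\|\ge\|s_t\|.
$$
All quantities in such a step are therefore bounded in terms of $(\mu,\Lambda,\epsilon,m)$, and both denominators are at least $\mu\epsilon^2$. Hence the step is a Lipschitz function of the state and of an additive error in $Qv$, on a neighborhood of the exact state and zero error. The radius and the Lipschitz constant depend only on $(\mu,\Lambda,\epsilon,m)$.

By induction there is an $\omega>0$, depending only on these four numbers, with the following property. If all product errors have norm at most $\omega$, then the computed $y,s,v$ stay within $\epsilon$ of the exact ones through time $t_*$.

**The algorithm.** Replace each product $Qv$ by $g/\beta+\mu v$, where $g$ is the oracle's answer at $\beta v$. The product error is $(\zeta-Hw_*)/\beta$. Because $\kappa=0$, its conditional second moment is $O(\beta^{-2})$. Choose $\beta$, depending only on $T$ and the class, so that all errors are at most $\omega$ with probability at least $1-\epsilon^2$, conditionally on $\bar{\mathbf b}$.

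Stop when the computed residual has norm at most $2\epsilon$, when a denominator vanishes, or after $m$ steps. Let $\hat y$ be the projection of the current iterate onto the Euclidean ball of radius $1/\mu$, which contains $Q^{-1}c$. Output $\hat w=\|\bar{\mathbf b}\|\,\hat y$.

On the good event, the method stops by time $t_*$, at a step whose exact residual has norm at most $3\epsilon$. Then $\|\hat y-Q^{-1}c\|\le4\epsilon/\mu$. Otherwise this distance is at most $2/\mu$. Since $\mathbb E\|\bar{\mathbf b}\|^2=O(1)$,
$$
\mathbb E\|\hat w-Q^{-1}\bar{\mathbf b}\|_H^2\lesssim\epsilon^2/\mu^2=T^{-2}.
$$
The method stores $O(1)$ vectors and performs $O(d)$ operations per query. ∎
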